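# Networks on Which the Nash Equilibrium Barrier Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kleinberg, Ligett, Piliouras and Tardos showed that selfish learning can do far better than equilibrium. In an asymmetric matching pennies game with stakes $1$ and $M\ge7$ on a directed triangle, both best-response dynamics and the replicator dynamics reach the optimal welfare, about $M/3$ times that of the unique Nash equilibrium. How much of this advantage survives when the same game is played on other networks?

We show that it can vanish. For every $\eta>0$ and all sufficiently large $M$, we construct a network, depending on $M$, with in- and out-degrees at most $3$ and $O_\eta(M\log^3M)$ players. From almost every start, the long-run average welfare of the replicator dynamics on this network is at most $1+\eta$ times that of the *worst* Nash equilibrium. No-regret learning can never do worse than that equilibrium, while best-response dynamics does better by a factor $\Omega(M)$. The size of the example is optimal up to logarithmic factors: on every network in which each player has an opponent, almost every replicator trajectory has long-run average welfare at least $M+1$.

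**Keywords:** Replicator Dynamics, Network Games, Social Welfare, Best-Response Dynamics, Lower Bounds

## 1 Introduction

When learning fails to converge, the players need not suffer for it. Kleinberg, Ligett, Piliouras and Tardos [16] gave a three-player game in which the replicator dynamics cycles forever, and its welfare tends to the optimum although the only Nash equilibrium is very inefficient. Best-response dynamics is easily seen to be optimal in their game. Their main question was whether this good outcome is an artifact of myopia, and their theorem shows that on the triangle it is not.

Their game is defined arc by arc, so it makes sense on any directed network. On networks of bounded degree with large stakes, the fully mixed equilibrium remains bad and best-response dynamics remains within a constant factor of optimal. One might therefore expect the replicator dynamics to keep at least part of its advantage.

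We show that it does so on small networks, and that on large ones it can lose all of it. For bounded degree, we determine up to logarithmic factors the number of players at which this becomes possible.

**1) Game definition and results summary**

A *network* is a finite directed graph without loops in which every vertex has an incoming arc. It has $n$ vertices, the players, and $m$ arcs. Parallel arcs are allowed, but our main example has none. A network has *degree at most 3* if all in-degrees and out-degrees are at most $3$.

Each player chooses $H$ or $T$. On every arc $u\to v$, player $v$ collects the payoff in Figure 1, where $M\ge1$. The game of [16] is the case of the directed triangle.

| | $u$ plays $H$ | $u$ plays $T$ |
|---|---|---|
| $v$ plays $H$ | $0$ | $1$ |
| $v$ plays $T$ | $M$ | $0$ |

*Figure 1: The payoff to $v$ on an arc $u\to v$.*

The worst Nash equilibrium has welfare $W_0=mM/(M+1)$, and no-regret learning always earns at least this much in the long run. For degree at most $3$ and $M\ge3$, best-response dynamics earns at least $Mm/8$. We prove three results about the replicator dynamics.

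* **The barrier returns (Theorem 3.8).** Fix $\eta>0$ and let $M$ be large. There is a network of degree at most $3$ with $O_\eta(M\log^3M)$ players on which, from almost every start, the long-run average welfare is at most $(1+\eta)W_0$. With $O_\eta(M^2\log^2M)$ players, the same bound holds for the upper limit of the welfare itself, without averaging.

* **It cannot return much earlier (Theorem 3.2).** On every network and for every $M\ge1$, almost every trajectory has long-run average welfare at least $M+1$. So an example of the above kind with $\eta\le1$ needs at least $M/6$ players.

* **A loss without tuning (Theorem 3.9).** The networks of Theorem 3.8 are tuned to $M$, and their only cycle is one triangle. For each $n\ge5$ we also give a fixed, strongly connected, 3-regular network with parallel arcs. For all $M\ge M_0(n)$, an open set of starts leads to limiting welfare at most $6(M+1)$, a factor $\Omega(n)$ below best-response dynamics.

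The main construction uses the triangle of [16] as a clock. We show that a small circuit of learners driven by this clock can approximate any schedule of play with the clock's period, at a cost logarithmic in the precision. We then choose a schedule of very short bursts of $H$ which each learner passes on to the next, and broadcast it through a tree.

**2) Related work: Best-response dynamics.**

Goemans, Mirrokni and Vetta [8] proposed measuring welfare in the stationary states of best-response dynamics, which they called sink equilibria. Biggar and Papadimitriou proved that a sink of the better-response graph which is a cycle is always an attractor of the replicator dynamics [3], although sinks and attractors do not correspond in general [2]. Golman and Page [9] showed that, for suitably designed payoffs, the basins of an equilibrium under replicator and continuous best-response dynamics can be nearly disjoint. Our separation concerns welfare, holds from almost every start, and uses the matrix of Figure 1 on every arc.

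**3) Related work: Dynamics of no-regret learning.**

The closest work after [16] is that of Czechowski and Piliouras [4], on two-strategy games in which each player has at most one in-neighbor. For cyclic games, under conditions on the payoffs, they prove that regularized learning earns at least the welfare of the worst equilibrium. They also observe numerically that the high welfare of [16] persists on longer cycles. Other conditions under which learning does at least as well as equilibrium appear in [14, 18]. Theorem 3.8 shows that the worst-equilibrium bound is asymptotically tight for the game of [16] once in-degree $3$ is allowed. We know of no earlier guarantee above that bound for this game on general networks.

Several of our tools are borrowed. Cycling on the triangle goes back to Jordan [15]. The link between time averages of the replicator dynamics and fictitious play, on which Lemmas 3.3 and 3.4 rest, is due to Gaunersdorfer and Hofbauer [7] and to Hofbauer, Sorin and Viossat [13]. Volume preservation [12] has been used to rule out stable mixed equilibria [6]. In Lemma 3.1 we combine it with Hirsch's observation that a competitive system is monotone in reversed time [11]. Theorem 3.9 uses the linear return maps of [3, 12, 17].

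Learning dynamics can simulate computation when the payoffs may be designed freely [1], and Hirota [10] uses a slowing cycle as a clock for this purpose. We may choose only the graph. We obtain precision from a redundant expansion in base $3/2$, a device familiar from analog-to-digital conversion [5].

## 2 Preliminaries

Put $\mu=M+1$. Let $d_v$ be the in-degree of $v$, and let $x_v$ be the probability that $v$ plays $H$. The social welfare is

$$SW(x)=\sum_{u\to v}\big[x_v(1-x_u)+Mx_u(1-x_v)\big].\tag{1}$$

Each term is at most $M$, and also at most $x_v+Mx_u$. The replicator dynamics is $\dot x_v=x_v(1-x_v)\sum_{u\to v}(1-\mu x_u)$. All starts are assumed fully mixed. In the coordinates $y_v=\ln\frac{x_v}{1-x_v}$ the dynamics reads

$$\dot y_v=d_v-\mu\sum_{u\to v}x_u.\tag{2}$$

We write $SW(t)=SW(x(t))$ and $\overline{SW}(\tau)=\frac1\tau\int_0^\tau SW(t)\,dt$.

**Lemma 2.1.** *The worst Nash equilibrium has welfare $W_0=mM/\mu$. If all players have no regret, then $\liminf\overline{SW}(\tau)\ge W_0$.*

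*Proof.* At $x\equiv1/\mu$ every player is indifferent and every arc pays $M/\mu$. The strategy $x_v=M/\mu$ earns exactly $M/\mu$ on each incoming arc, whatever the others do. This gives both lower bounds. ∎

In *best-response dynamics*, at each step a uniformly random player adopts her best response to the current pure profile.

**Lemma 2.2.** *If the network has degree at most $3$ and $M\ge3$, then every stationary distribution of best-response dynamics has expected welfare at least $Mm/8$.*

*Proof.* The best response is $H$ exactly when no in-neighbor plays $H$. Let $p_u$ be the stationary probability that $u$ plays $H$. By stationarity, $p_u$ equals the probability that her best response is $H$, so $p_u+\sum_{w\to u}p_w\ge1$. Sum this over all arcs $u\to v$. Each arc $w\to u$ is counted at most three times, so $\sum_{u\to v}p_u\ge m/4$.

Fix an arc $u\to v$. The pair moves from $(H,H)$ to $(H,T)$ whenever $v$ is selected, and it can leave $(H,T)$ only when $u$ is selected. Hence $\Pr(H,T)\ge\Pr(H,H)$, so $\Pr(H,T)\ge p_u/2$. In state $(H,T)$ the arc pays $M$. ∎

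## 3 Analysis

Subsection 3.1 proves the guarantee for all networks. The main example takes three steps. Subsection 3.2 describes late play in terms of on/off signals, Subsection 3.3 shows how to synthesize a prescribed signal, and Subsection 3.4 chooses a signal with low welfare. Subsection 3.5 gives the strongly connected example. The longer proofs are in the appendix.

### 3.1 A guarantee on every network

We first show that the players of a cycle are rarely all mixing at the same time.

**Lemma 3.1.** *Let $Z$ be a directed cycle of the network, and let $f_Z(x)=\min_{v\in Z}x_v(1-x_v)$. For almost every start, $\int_0^\tau f_Z(x(t))\,dt=O(\log\tau)$.*

*Proof.* Let $\varphi_t$ be the flow of (2) on $\mathbb R^n$. It has bounded speed. It preserves volume, because $\dot y_v$ does not depend on $y_v$. For positive integers $k,\tau$, let $E_\tau$ be the set of starts in $[-k,k]^n$ for which $\mu\int_0^\tau f_Z\,dt\ge(n+1)\ln\tau$.

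Let $\mathbf 1=(1,\dots,1)$, and consider the derivative $\xi(s)=D\varphi_{-s}(w)\mathbf 1$ of the backward flow. Along the backward orbit of $w$ it satisfies
$$\dot\xi_v=\mu\sum_{u\to v}x_u(1-x_u)\,\xi_u,\qquad \xi(0)=\mathbf 1 .$$
All coefficients are nonnegative, so $\xi\ge\mathbf 1$. Keeping only the arcs of $Z$ gives $\frac{d}{ds}\sum_{v\in Z}\xi_v\ge\mu f_Z\sum_{v\in Z}\xi_v$.

Let $F(w)$ be the average over $Z$ of the coordinates of $\varphi_{-\tau}(w)$. Then $F$ increases along every line $w+\mathbb R\mathbf 1$. On $\varphi_\tau(E_\tau)$ we have $|F|\le k$, and the derivative of $F$ along $\mathbf 1$ is at least $\tau^{n+1}$. So each such line meets $\varphi_\tau(E_\tau)$ in a set of length $O(\tau^{-n-1})$.

Since $\varphi_\tau(E_\tau)$ lies in a ball of radius $O(\tau)$, we obtain $\operatorname{vol}E_\tau=\operatorname{vol}\varphi_\tau(E_\tau)=O(\tau^{-2})$. The Borel–Cantelli lemma, applied for each $k$, finishes the proof. ∎

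**Theorem 3.2.** *On every network and for every $M\ge1$, almost every start satisfies $\liminf_{\tau\to\infty}\overline{SW}(\tau)\ge M+1$.*

*Proof.* Some strongly connected component receives no arc from outside. It has at least two players and evolves on its own. Payoffs are nonnegative, so we may assume that it is the whole network.

Let $\pi$ be a weak limit point of the measures $\frac1\tau\int_0^\tau\delta_{x(t)}\,dt$ as $\tau\to\infty$. It is invariant under the dynamics on $[0,1]^n$. By Lemma 3.1 and the Poincaré recurrence theorem, $\pi$-almost every $x$ is recurrent and has no cycle consisting of mixing players. We claim that at $\pi$-almost every $x$, some player plays pure $H$ and some player plays pure $T$.

If someone mixes at $x$, choose a mixing player $v$ whose in-neighbors are all pure. Pure players never move, so $\dot y_v$ is constant on the orbit of $x$. Recurrence forces this constant to be $0$. By (2), $v$ then has in-neighbors of both kinds.

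If $x$ is pure, it suffices to exclude the two unanimous profiles. All coordinates increase when all are below $1/\mu$, and all decrease when all are above $1/\mu$. So the trajectory stays away from both profiles, and the claim follows.

By strong connectivity, a pure profile containing both strategies has an arc paying $M$ and an arc paying $1$. Hence $\int SW\,d\pi\ge M+1$ for every limit point $\pi$. ∎

### 3.2 Late play as a circuit of signals

From here through Subsection 3.4, assume $M\ge7$.

A *fluid solution* is a family of nondecreasing 1-Lipschitz functions $h_v$ on $[0,\infty)$, with $h_v(0)=0$, that obeys the following rule. Define the *score*
$$z_v(t)=t-\frac{\mu}{d_v}\sum_{u\to v}h_u(t).$$
Then $h_v'=1$ wherever $z_v>0$ (we say $v$ is *on*), and $h_v'=0$ wherever $z_v<0$ ($v$ is *off*). If $h$ is a fluid solution, so is its dilation $c\,h(t/c)$ for every $c>0$.

**Lemma 3.3.** *Given a trajectory, every sequence $\tau_k\to\infty$ has a subsequence along which $\frac1{\tau_k}\int_0^{\tau_kt}x_v\to h_v(t)$ for all $v$ and $t$, where $h$ is a fluid solution. Along this subsequence, $x_v(\tau_kt)\to0$ whenever $z_v(t)<0$.*

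*Proof.* The rescaled integrals are 1-Lipschitz, so a subsequence converges locally uniformly. Integrating (2) gives $y_v(\tau_kt)/\tau_k\to d_vz_v(t)$ locally uniformly. Thus $x_v(\tau_kt)$ tends to $1$ where $z_v>0$ and to $0$ where $z_v<0$. ∎

We call such an $h$ a *scaling limit* of the trajectory. Define $\lambda>1$, $K$ and $R$ by
$$\lambda+\frac1\lambda=\mu+\frac1M,\qquad K=\lambda+\frac{\lambda-1}M,\qquad R=\lambda^3 .$$
Note that $\mu<\lambda<\mu+1/M$.

A *signal with $L$ pulses* is a set $S=\bigcup_{k\in\mathbb Z}[a_k,b_k]$ with $0<a_k<b_k<a_{k+1}$ and $(a_{k+L},b_{k+L})=R\,(a_k,b_k)$. Signals are thus periodic in logarithmic time. Let $\partial S$ be the set of endpoints, and let $h_S(t)$ be the length of $S\cap[0,t]$.

Player $v$ *carries $S$ with error $\varepsilon$* if $|h_v(t)-h_S(t)|\le\varepsilon t$ for all $t$. When $\varepsilon=0$ we just say that she carries $S$. She is *silent* if she carries $\emptyset$, that is, if $h_v\equiv0$.

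**The clock**

A *clock* is a triangle $1\to2\to3\to1$ that receives no other arcs. The *clock signals* are
$$C_j=\bigcup_{k\in\mathbb Z}\lambda^{j+3k}[1,K],$$
which depend only on $j$ modulo $3$.

**Lemma 3.4.** *Suppose the three players of a clock do not all start with the same mixed strategy. Then for every scaling limit there is a $c>0$ such that player $i$ carries $cC_{-i}$, for $i=1,2,3$.*

The proof is in Appendix A.1. It is the only place where we use the convergence theorem of [16].

**Gates**

Let each of $S_1,\dots,S_d$ be a signal or empty, and put $\zeta(t)=t-\frac\mu d\sum_ih_{S_i}(t)$. We say that $S_1,\dots,S_d$ *generate* the signal $S$ if
$$\zeta(t)\ge\operatorname{dist}(t,\partial S)\ \text{ for } t\in S,\qquad \zeta(t)\le-\operatorname{dist}(t,\partial S)\ \text{ for } t\notin S.\tag{3}$$

**Lemma 3.5.** *Suppose $S_1,\dots,S_d$ generate a signal $S$ with $L$ pulses. If $v$ has $d$ in-neighbors, which carry $S_1,\dots,S_d$ with error $\varepsilon\ge0$, then $v$ carries $S$ with error $12L\mu\varepsilon$.*

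*Proof.* Put $\theta=\mu\varepsilon$. We may assume $\theta\le\frac12$, since errors never exceed $1$. We have $|z_v(t)-\zeta(t)|\le\theta t$. By (3), $h_v'(t)=h_S'(t)$ unless $|t-e|\le\theta t$ for some endpoint $e$.

For a given $e$, these times form an interval of length at most $3\theta e$, which meets $[0,\tau]$ only if $e\le\frac32\tau$. The endpoints in this range sum to at most $2L\cdot\frac32\tau\cdot\frac R{R-1}\le4L\tau$. Hence $|h_v(\tau)-h_S(\tau)|\le12L\theta\tau$. ∎

We design circuits backward from the desired output. For $s\ge2$ define
$$B_sS=\bigcup_k\Big[\,b_k-\frac{b_k-a_k}s,\ \ b_k+\frac{a_{k+1}-b_k}s\,\Big].$$

**Lemma 3.6.** *If $S$ is a signal with $L$ pulses, then so is $B_sS$, and $s\,h_{B_sS}(a_k)=a_k$ for all $k$. Moreover, $S$ is generated by each of the following:*

*(a) the single signal $B_\mu S$;*

*(b) when $L$ is even, the two signals formed by the even-numbered and the odd-numbered intervals of $B_{\mu/2}S$;*

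*(c) two copies of $B_{2\mu/3}S$ together with $\emptyset$.*

*Proof.* The $k$th interval of $B_sS$ lies inside $(a_k,a_{k+1})$ and has length $(a_{k+1}-a_k)/s$. Summing these lengths gives $s\,h_{B_sS}(a_k)=a_k$.

In all three cases $\zeta(t)=t-s\,h_{B_sS}(t)$ for the indicated $s$. This function vanishes at each $a_k$. It also vanishes at $b_k$, since the part of the $k$th interval before $b_k$ has length $(b_k-a_k)/s$. Its slope is $1$ outside $B_sS$ and $1-s\le-1$ inside. This gives (3). ∎

### 3.3 Synthesis of signals

**Theorem 3.7.** *Let $M$ exceed a sufficiently large absolute constant. Let $S$ be a signal with $L$ pulses, where $L$ is a power of two, and let $0<\varepsilon<1$. There is a network of degree at most $3$, without parallel arcs, with*
$$O\big(L\log^2(LM)+L\log(1/\varepsilon)\big)$$
*players and the following properties. Its only cycle is a clock, and it has an output player with no outgoing arcs. In every fluid solution in which the clock players carry $cC_{-i}$, the output player carries $cS$ with error $\varepsilon$.*

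The proof is in Appendix A.2. Lemma 3.6(b) reduces the problem to single pulses. A single pulse is described by two normalized endpoints $(p,q)$. Feed two copies of it to a new player, together with either a silent player ($\delta=0$) or a clock signal ($\delta=1$). In a suitable range, the output is an exact affine function of the input, close to
$$(p,q)\mapsto\Big(\frac{2q+\delta}3,\ p\Big).$$
A chain of such gates therefore reads the digits $\delta$ as two interleaved expansions in base $3/2$, and converges geometrically to the pulse they encode.

### 3.4 The return of the barrier

**Theorem 3.8.** *Fix $0<\eta\le1$ and let $M\ge M_0(\eta)$. There are two networks of degree at most $3$, without parallel arcs, each having a clock as its only cycle, such that the following hold from every fully mixed start at which the three clock players are not all equal.*

*(a) The first has $O_\eta(M\log^3M)$ players, and $\limsup_{\tau\to\infty}\overline{SW}(\tau)\le(1+\eta)W_0$.*

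*(b) The second has $O_\eta(M^2\log^2M)$ players, and $\limsup_{t\to\infty}SW(t)\le(1+\eta)W_0$.*

*Proof.* Constants may depend on $\eta$. Put $\beta=\eta/10$. Let $L$ be the least power of two for which $r:=R^{1/L}\le1+\beta$. Then $L=O(\log M)$ and $r>\sqrt{1+\beta}$. Define $\kappa\in(1,r)$, $\nu$, and a signal $P$ with $L$ pulses by
$$(\kappa-1)(M\kappa+1)=r-1,\qquad \nu=\frac{M\kappa+1}\mu,\qquad P=\bigcup_kr^k[1,\kappa].\tag{4}$$

These definitions give $\kappa-\frac{\kappa-1}\mu=\nu$ and $\kappa+\frac{r-\kappa}\mu=\nu\kappa$. In other words, $B_\mu P=\nu P$. By Lemma 3.6(a), the signal $cP$ generates $c\nu^{-1}P$ for every $c>0$. So $P$ passes from player to player, changing only by a dilation.

Lemma 3.6 also gives $\mu h_{\nu P}(r^k)=r^k$. By monotonicity and dilation,
$$h_{cP}(t)\le rt/\mu\qquad\text{for all }c,t>0.\tag{5}$$

For (a), let $D\le2\log_2\mu$ be an integer to be chosen. Apply Theorem 3.7 to $P$ with $\varepsilon=\mu^{-3}(12L\mu)^{-D}$. The resulting network has at most $N=A\log^3M$ players, where $A$ does not depend on $D$. Make its output player the root of a complete binary tree of depth $D$, with arcs directed away from the root.

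Let $D$ be the least integer with $2^D\ge3MN/\beta$. For large $M$ this satisfies $D\le2\log_2\mu$, and the network has $O(M\log^3M)$ players.

Take times $\tau_k$ along which $\overline{SW}$ tends to its upper limit, and pass to a scaling limit. By Lemma 3.4, Theorem 3.7 and Lemma 3.5, there is a $c>0$ such that every tree player at depth $\ell$ carries $c\nu^{-\ell}P$ with error $\mu^{-3}$. By (1) and (5), the limiting average payoff on a tree arc $u\to v$ is at most
$$h_v(1)+Mh_u(1)\le r+\mu^{-2}.$$
There are at most $3N$ other arcs, and together they pay at most $3MN\le\beta m$. Therefore
$$\limsup\overline{SW}(\tau)\le(1+2\beta+\mu^{-2})\,m\le(1+\eta)\,mM/\mu$$
for large $M$.

For (b) we attach a long path to each leaf, which spreads the pulses evenly in time. The calculation is in Appendix A.3. ∎

By Lemma 2.1, the factor $1+\eta$ cannot be replaced by one below $1$. By Theorem 3.2, a network of degree at most $3$ that satisfies either welfare bound has $M+1\le2m\le6n$. So the size in (a) is optimal up to a factor $O_\eta(\log^3M)$.

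### 3.5 A strongly connected example

Let $G_n$ have player set $\mathbb Z_n$, with two arcs from $i+1$ to $i$ and one arc from $i+2$ to $i$, for every $i$. For $M\ge3$, best-response dynamics earns at least $3nM/8$ on $G_n$ by Lemma 2.2.

**Theorem 3.9.** *For every $n\ge5$ and $M\ge M_0(n)$, there is a nonempty open set of starts on $G_n$ for which $\limsup_{t\to\infty}SW(t)\le6(M+1)$.*

Thus the guarantee of Theorem 3.2 is tight within a factor of $6$ on these networks. On the trajectories in question, a single burst of $H$ travels around the ring. Almost all other players would gain by switching to $H$, but are held back by their past losses. The doubled arc makes this pattern stable, as we prove in Appendix A.4.

## 4 Conclusions

For the game of [16] on networks of bounded degree, the replicator dynamics beats the worst equilibrium by an unbounded factor, from almost every start, whenever $n=o(M)$. With $M\operatorname{polylog}M$ players it may gain essentially nothing, although best-response dynamics is still within a constant factor of optimal. On such networks the good outcome depends on how the players learn.

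Three questions remain open. Can the loss of a factor $\Omega(M)$ occur on a strongly connected network of bounded degree? Can it persist when $M$ is changed by a constant factor after the network has been chosen? Are nearly $M^2$ players necessary for Theorem 3.8(b)?

## A Omitted proofs

### A.1 The clock

*Proof of Lemma 3.4.* Theorem 3.10 of [16] states that on the triangle with $M\ge7$, from a fully mixed start whose coordinates are not all equal, $\max_ix_i(t)\to1$ and $\min_ix_i(t)\to0$. Hence $h_1'+h_2'+h_3'\ge1$ almost everywhere in any scaling limit. It follows that the three scores are never all negative, and that $z_1+z_2+z_3\le(3-\mu)t<0$ for $t>0$.

Suppose one score vanishes at a time $t>0$. We claim that the other two are nonzero and have opposite signs. Otherwise all three are at most $0$, and one is negative. If $z_{i-1}<0$ just before $t$, then $z_i$ has slope $1$ there, so $z_i<0$ just before $t$ as well. Going around the triangle, all three scores are negative just before $t$, a contradiction.

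So each zero of $z_i$ is crossed with slope $1$ or $-M$, after which $z_i$ has the sign opposite to $z_{i-1}$. In particular, the zeros do not accumulate in $(0,\infty)$.

In any sign pattern, some player agrees with her predecessor, and her score moves toward $0$ at constant speed. Hence no pattern persists on an interval $(t_0,\infty)$. Since all scores start at $0$, no pattern persists on an interval $(0,t_0)$ either. The switching times therefore form a doubly infinite sequence tending to $0$ and to $\infty$.

By the claim, every pattern contains both signs. So exactly one player agrees with her predecessor, and she is the next to switch. If only $i$ is on, then $i-1$ turns on, next $i$ turns off, and so on.

Number the on-intervals $[a_j,b_j]$ of all three players by their starting times. Interval $j+1$ belongs to the predecessor of the owner of interval $j$, and $a_{j+1}<b_j<a_{j+2}$. The owner's score vanishes at $a_j$, $b_j$ and $a_{j+3}$. Between $a_j$ and $a_{j+3}$ it has slope $-M$ on $[a_{j+1},b_{j+1}]$ and slope $1$ elsewhere. Thus
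$$a_{j+1}-a_j=M(b_j-a_{j+1}),\qquad a_{j+3}-b_{j+1}=M(b_{j+1}-b_j).\tag{6}$$

Put $e_j=a_{j+1}-a_j$. The first equation gives $b_j=a_{j+1}+e_j/M$, and the second becomes
$$e_{j+2}=(\mu+1/M)\,e_{j+1}-e_j .$$
So $e_j$ is a linear combination of $\lambda^j$ and $\lambda^{-j}$. Since $e_j\to0$ as $j\to-\infty$, only $\lambda^j$ occurs. Hence $a_j=c\lambda^j$ and $b_j=cK\lambda^j$ for some $c>0$. Multiplying $c$ by a power of $\lambda$ gives the stated labeling. ∎

Equations (6) also say that $C_{j+1}=B_\mu C_j$. So $C_{j+1}$ generates $C_j$.

### A.2 Synthesis

Throughout this subsection $M$ is large, $s=2\mu/3$, and implied constants are absolute. For $p,q>0$ write
$$S_j(p,q)=\bigcup_kR^k\,[\lambda^jp,\ \lambda^{j+1}q].$$
This is a signal with one pulse exactly when $p/\lambda<q<\lambda^2p$. For $\delta\in\{0,1\}$, define the affine map $\Phi_\delta(p,q)=(p^-,q^-)$ by
$$p^-=\Big(1-\frac1s\Big)q+\frac p{s\lambda},\qquad q^-=\frac\lambda s\,p+\Big(1-\frac1s\Big)\frac q\lambda-\delta\,\frac{K-1}{2\lambda}.$$
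Up to $O(1/\mu)$ in each coefficient,
$$\Phi_\delta(p,q)\approx\Big(q,\ \frac{3p-\delta}2\Big),\qquad \Phi_\delta^{-1}(p,q)\approx\Big(\frac{2q+\delta}3,\ p\Big).\tag{7}$$

**Lemma A.1.** *Let $S_j(p,q)$ be a signal. If $\delta=1$, assume also that $q<1$ and that $p,q^-\in[\frac1{20},1]$. Then $S_{j+1}(p^-,q^-)$ is a signal. Two copies of it, together with $\emptyset$ if $\delta=0$ or with $C_{j+1}$ if $\delta=1$, generate $S_j(p,q)$.*

*Proof.* Put $a=\lambda^jp$ and $b=\lambda^{j+1}q$. The input pulse has endpoints
$$a^-=b-\frac{b-a}s,\qquad b^-=b+\frac{Ra-b}s-\frac\delta2(K-1)\lambda^{j+1}.$$
For $\delta=0$ the statement is Lemma 3.6(c).

For $\delta=1$, the clock pulse is $[\lambda^{j+1},K\lambda^{j+1}]$. The hypotheses give
$$a<a^-<b<\lambda^{j+1}<b^-,\qquad \max(b^-,K\lambda^{j+1})<Ra .$$
So the input pulse and the clock pulse together form one interval inside $(a,Ra)$. Since $s/2=\mu/3$, their total contribution to $t-\zeta(t)$ is
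$$s(b^--a^-)+\tfrac\mu3(K-1)\lambda^{j+1}=(R-1)a .$$
Summing over earlier periods gives $\zeta(a)=\zeta(Ra)=0$. Also $\zeta(b)=b-a-s(b-a^-)=0$. The slope of $\zeta$ is at most $1-\mu/3\le-1$ on the combined interval, and is $1$ on the rest of $[a,Ra]$. This gives (3). ∎

*Proof of Theorem 3.7.* By dilation we may assume $c=1$.

*Step 1: copies of the basic signals.* Attach a directed path to one clock player. Since $C_{j+1}$ generates $C_j$, its players carry the three clock signals in rotation.

Add a player whose in-neighbors are the three clock players. The clock signals cover $(0,\infty)$, so her score is at most $t-\mu t/3<0$ and she is silent. On a second path attached to her, the players are alternately always on and silent.

These two *supply paths* provide any number of exact copies of $C_0,C_1,C_2$ and $\emptyset$, at a cost of $O(1)$ players per copy.

*Step 2: the digits of one pulse.* Suppose $L=1$. Write $S=S_j(p_0,q_0)$, choosing $j$ so that $\frac1{2\lambda}<\max(p_0,q_0)\le\frac12$. Since $S$ is a signal, $\min(p_0,q_0)>\frac1{2\lambda^3}$. Define $w_i=(p_i,q_i)$ by
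$$w_{i+1}=\Phi_{\delta_i}(w_i),\qquad\text{where }\delta_i=1\text{ if and only if }p_i\ge\tfrac12 .$$

By (7) and induction, $0<p_i\le0.8$ and $0<q_i\le0.78$, and $q_{i+1}\ge0.24$ whenever $\delta_i=1$. So Lemma A.1 applies to $S_{j+i}(w_i)$ at every step.

The exact formulas for $\Phi_\delta$, with $\lambda/s\ge\frac32$, give
$$p_{i+1}\ge0.99\,q_i,\qquad q_{i+1}\ge\min(1.5\,p_i,\ 0.24).$$
Hence $\min(p_{i+2},q_{i+2})\ge\min\big(1.48\min(p_i,q_i),\ 0.23\big)$. It follows that $w_i\in[0.2,0.8]^2$ for all $i\ge i_0$, where $i_0=O(\log\mu)$.

*Step 3: reading the digits.* Let $I>i_0$, to be chosen below. Put $\tilde w_{I+4}=(1,K/\lambda)$, so that $S_{j+I+4}(\tilde w_{I+4})$ is a clock signal. Reset $\delta_I,\dots,\delta_{I+3}$ to $0$, and define
$$\tilde w_i=\Phi_{\delta_i}^{-1}(\tilde w_{i+1})\qquad(i=I+3,\ I+2,\ \dots,\ i_0).$$
By (7), the first four of these points are within $O(1/\mu)$ of $(\frac23,1)$, $(\frac23,\frac23)$, $(\frac49,\frac23)$ and $(\frac49,\frac49)$. In particular, $\|\tilde w_I-w_I\|_\infty\le0.36$.

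The two inverse maps have the same linear part $Q$. By (7), $\|Q\|_\infty\le1.01$ and $\|Q^2\|_\infty\le0.7$. Therefore
$$\|\tilde w_{I-k}-w_{I-k}\|_\infty\le0.37\cdot0.7^{\lfloor k/2\rfloor}\qquad(0\le k\le I-i_0).\tag{8}$$

All the points $\tilde w_{I-k}$ in (8) lie in $[0.05,0.95]^2$. For $k\ge6$ this follows from (8). For $k\le5$, each coordinate is within $O(1/\mu)$ of the image of $\frac49$ under at most three maps $x\mapsto(2x+\delta)/3$, and such images lie in $[0.13,0.84]$. So Lemma A.1 applies to $S_{j+i}(\tilde w_i)$ with digit $\delta_i$, for all $i_0\le i\le I+3$.

*Step 4: the circuit for one pulse.* Level $I+4$ consists of two supply players carrying $C_{j+I+4}$. For $i=I+3,\dots,0$, create two players at level $i$. Each receives arcs from both players at level $i+1$ and from one previously unused supply player, shared by the two. This supply player is silent if $\delta_i=0$ and carries $C_{j+i+1}$ if $\delta_i=1$.

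By Step 3 and Lemma 3.5 with zero error, the players at level $i_0$ carry $S_{j+i_0}(\tilde w_{i_0})$ exactly. By (8), its endpoints differ from those of $S_{j+i_0}(w_{i_0})$ by a relative amount $O(0.7^{(I-i_0)/2})$. Summing over periods, these players carry $S_{j+i_0}(w_{i_0})$ with an error of the same order.

By Step 2 and Lemma 3.5, the players at level $0$ carry $S$ with error
$$O\big((12\mu)^{i_0}\,0.7^{(I-i_0)/2}\big).$$
This is at most $\varepsilon$ for some $I=O(\log^2\mu+\log(1/\varepsilon))$.

*Step 5: several pulses.* For general $L$, apply Lemma 3.6(b) recursively. This expresses $S$ as the output of a binary tree of gates of depth $\log_2L$, whose $L$ inputs are signals with one pulse. Synthesize each input with error $\varepsilon(12L\mu)^{-\log_2L}$, using one common clock. By Lemma 3.5 the output has error $\varepsilon$, and the number of players is as claimed.

Every in-degree is at most $3$. A clock player has at most three outgoing arcs. A supply player has at most one along her path and two into a level. Every other player has at most two. ∎

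### A.3 Low welfare without averaging

*Proof of Theorem 3.8(b).* Keep $\beta,L,r,\kappa,\nu$ and $P$ from part (a), and put $\Lambda=\lceil\mu/\beta\rceil$. For $D\le2\log_2\mu$, synthesize $P$ with error $\mu^{-3}(12L\mu)^{-D-\Lambda}$. This takes at most $N=A\,M\log^2M$ players, with $A$ independent of $D$.

Attach a binary tree of depth $D$ as before, and attach to each leaf a directed path with $\Lambda$ arcs. Let $D$ be the least integer with $2^D\Lambda\ge3MN/\beta$. Then $2^D=O(M\log^2M)$, so $D\le2\log_2\mu$ for large $M$, and $n=O(M^2\log^2M)$. At any time, the arcs outside these paths pay at most
$$3MN+2^{D+1}M\le3\beta\,2^D\Lambda .$$

Take times along which $SW$ tends to its upper limit, and pass to a scaling limit. A player $v$ at depth $\ell\ge1$ has an in-neighbor who carries $c\nu^{-\ell+1}P$ with error $\mu^{-3}$. By (3), $z_v(1)<0$ unless $1$ is within $\mu^{-2}$ of $c\nu^{-\ell}P$. By Lemma 3.3, $x_v$ therefore tends to $0$ along the chosen times unless, for some integer $k$,
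$$-\ln(1+\mu^{-2})\ \le\ \ell\ln\nu-k\ln r-\ln c\ \le\ \ln\kappa-\ln(1-\mu^{-2}).\tag{9}$$

By (4), $\kappa-1=\Theta(1/\mu)$ and $\nu-1=(\kappa-1)M/\mu$. For large $M$, the interval in (9) is thus shorter than $2\ln\nu$. So each $k$ accounts for a block of at most two consecutive depths, and different blocks are $\Omega(\mu)$ apart.

Since $\ln\nu\le\kappa-1\le(r-1)/\mu\le(r\ln r)/\mu$, the number of blocks meeting a given path is at most
$$(\Lambda+2)\frac{\ln\nu}{\ln r}+1\le\frac{r\Lambda}\mu+2 .$$

In the limit, all path players outside the blocks play $T$. In any pure profile of this kind, a block creates at most one arc paying $M$ and at most one paying $1$. Each path therefore pays at most $r\Lambda+2\mu\le(1+3\beta)\Lambda$. The total is at most $(1+6\beta)m$, which is below $(1+\eta)W_0$ for large $M$. ∎

### A.4 The strongly connected example

*Proof of Theorem 3.9.* Put $g=\mu/3$, so that (2) becomes $\dot y_i/3=1-g(2x_{i+1}+x_{i+2})$. On the section $\Sigma_j=\{y_j=0\}$, use the coordinates $u_i=y_{j+i}/3$ for $1\le i\le n-1$. Let $U$ be the open cone
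$$u_1<0,\qquad u_i<u_1\ \ (2\le i\le n-2),\qquad 0<u_{n-1}<(2g-1)|u_1| .$$

*The return map.* First consider the on/off dynamics, in which $x_i=1$ when $y_i>0$ and $x_i=0$ when $y_i<0$. Start from $u\in U$ on $\Sigma_j$. Player $j$ turns on at once. Player $j-1$ turns off at time $e=u_{n-1}/(2g-1)$. Player $j+1$ reaches $0$ at time $\sigma=-u_1>e$. All other players stay off, because no $y_i/3$ grows faster than at rate $1$.

The orbit thus reaches $\Sigma_{j+1}$ at the point $Ju$, where $J$ is the linear map
$$(Ju)_i=u_{i+1}+\sigma-c_i .$$
Here $u_n=0$, $c_{n-2}=2g\sigma$, $c_{n-3}=g(\sigma+2e)$, $c_{n-4}=ge$, and all other $c_i$ are $0$.

*Its spectrum.* Given $\rho\ne0$, set $\sigma=1$ and $e=1/((2g-1)\rho)$, and solve $\rho u_i=u_{i+1}+1-c_i$ downward from $u_n=0$. Then $u_{n-1}=1/\rho$, which is consistent with the value of $e$. The solution is an eigenvector of $J$ provided that $u_1=\sum_{i=1}^{n-1}\rho^{-i}(1-c_i)$ equals $-1$. Multiplying by $\rho^{n-1}$ turns this condition into
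$$1+\rho+\dots+\rho^{n-1}=\gamma\,\rho(\rho+2),\qquad\gamma=\frac{2g^2}{2g-1}.\tag{10}$$

Let $M\to\infty$ and put $\Gamma=\gamma^{1/(n-3)}$. Two roots of (10) tend to $0$ and $-2$. For each $\omega$ with $\omega^{n-3}=1$, there is exactly one root with $\rho/\Gamma\to\omega$. For these large roots, (10) gives $(\rho/\Gamma)^{n-3}=1+1/\rho+O(|\rho|^{-2})$. Hence
$$\rho=\omega\Gamma+\frac1{n-3}+o(1),\qquad|\rho|=\Gamma+\frac{\operatorname{Re}\omega}{n-3}+o(1).$$
For large $M$ the $n-1$ roots are distinct and nonzero, so they form the spectrum of $J$. The root $\rho_*$ belonging to $\omega=1$ is real, exceeds $3$, and is strictly largest in modulus.

Its eigenvector $u^*$ lies in $U$. Indeed, $u^*_1=-1$ and $u^*_{n-1}=1/\rho_*$. For $i\le n-5$ we have $u^*_{i+1}=\rho_*u^*_i-1<-1$. Finally, $\rho_*=O(\sqrt g)$ gives $u^*_{n-2}=(1/\rho_*+1-2g)/\rho_*<-1$ and $u^*_{n-3}<-g/\rho_*<-1$.

*The replicator dynamics.* Fix such an $M$. On the invariant complement $V$ of $u^*$, choose a norm in which $\|J|_V\|<\rho_*$. Choose $\theta>0$ so small that $u^*+v\in U$ for all $v\in V$ with $\|v\|\le\theta$. Put
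$$\mathcal C=\{\alpha(u^*+v):\ \alpha\ge\alpha_0,\ v\in V,\ \|v\|\le\theta\}.$$

Start the replicator dynamics at a point $u\in\mathcal C$ on $\Sigma_j$, and rescale both time and $y$ by $1/\alpha$. As in Lemma 3.3, every limit as $\alpha\to\infty$ obeys the on/off rule. In the orbit described above, whenever a coordinate is zero the coordinates of its in-neighbors are not, and the zero is crossed at nonzero speed. So the rule determines that orbit uniquely, up to and slightly beyond time $\sigma$.

By compactness, the replicator orbit reaches $\Sigma_{j+1}$ at $Ju+o(\alpha)$, uniformly in $v$. On the way, $\sum_ix_i\le2+o(1)$. This is because in the limit only players $j-1$, $j$ and $j+1$ ever have nonnegative coordinates, and $j-1$ and $j+1$ never do so at the same time.

For large $\alpha_0$, the new point again lies in $\mathcal C$, with $\alpha$ at least doubled. Iterating gives $\limsup\sum_ix_i(t)\le2$. By (1), $SW\le3\mu\sum_ix_i$ on $G_n$, which gives the stated bound. The flow is transverse to $\Sigma_0$ on $\mathcal C$, so the orbits through the relative interior of $\mathcal C$ fill an open set. ∎
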